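# Loudness is Not Importance: Tight Convergence Bounds for Score-Weighted Semi-Asynchronous Training of Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Co-S²P framework of Li et al. trains a large model from delayed submodel updates and weights each segment of an update by its magnitude. Its main theorem claims the rate $O(1/\sqrt{N^*EQ})$ under bounded gradients and a second-moment bound on the delays. We show that this theorem is false, and we replace it by matching upper and lower bounds for the same aggregation rule. With no gradient bound and with arbitrary delays, the rule converges at rate $O(1/Q)$ to an error floor, which we determine up to an absolute constant for every choice of score norm. For $\ell_1$ scores on large segments the floor is $\min\{K,N\}\delta^2+N\sigma^2/E$, so it grows with the number $N$ of clients. For Euclidean scores it can be $N$ times smaller, although their bias is just as large. Finally, one extra vector at the server recovers the rate $O(1/\sqrt{N^*EQ})$ for arbitrary sample-dependent weights, down to a floor that no method can avoid.

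**Index Terms**—Collaborative learning, submodel training, importance weighting, lower bounds.

## I. Introduction

Devices that are too small for a large model can still train it together, provided each works on a few segments and the server does not wait for the slowest. Co-S²P [1] is built on this idea. Its server averages the available updates segment by segment. The weights are proportional to an importance score, namely the $\ell_1$ norm of the update discounted for staleness.

For $Q$ rounds of $E$ local steps of size $\eta$, Theorem 1 of [1] asserts
$$\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(w_q)\|^2\le\frac{2\,\mathbb E F(w_1)}{\eta EQ}+O(\eta^2).\tag{1}$$
The hidden factor involves a gradient bound and the mean squared maximum delay. The rate $O(1/\sqrt{N^*EQ})$ is deduced from (1), where every segment is trained by at least $N^*$ clients per round.

Bound (1) cannot be strengthened as it stands, because it is false. Take one scalar parameter, $E=1$, no noise and no delay. Let three clients have losses $5+c_n\sin w$ with $(c_1,c_2,c_3)=(5,-3,-4)$. At $w_1=0$ the weighted update is $(25-9-16)/12=0$. The model never moves, while $\nabla F(w_1)=-2/3$. Two steps of the proof in [1] fail, both in its term $U_3$. The global gradient is replaced by a weighted mean of local gradients, and an additive $2\sigma^2$ is later dropped.

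This leaves an open question: *what accuracy does score-weighted aggregation actually reach, and what is needed to obtain the claimed rate?* There are three difficulties.

(1) *Sample-dependent weights.* Each weight is a function of the noisy update that it multiplies.

(2) *Partial coverage.* Each segment hears from a different set of clients, and this interacts with the weights.

(3) *Unbounded staleness.* Without a gradient bound, a very old update may be large, and the score then favors it.

Our contributions are the following.

- We prove a convergence bound for the unmodified rule that needs neither bounded gradients nor any bound on the delays (Theorem 1).
- We prove that its error floor is attained, up to an absolute constant, for every score norm and every step size allowed in [1] (Theorem 2).
- We show that a one-round correction recovers the claimed rate for arbitrary weights, and that its remaining floor is optimal among all methods (Theorem 3 and Proposition 1).

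## II. Related Work

**Submodel Training.** Zhou et al. [2] and Wang et al. [3] analyze synchronous training with arbitrary masks in terms of a minimum coverage. FedPLT [4] analyzes partial layer training, assuming a gradient bound and positive alignment of the masked gradients. These analyses do not cover weights computed from the current updates.

**Asynchronous Training.** FedBuff [5] and the weighted method FedRAW [6] are analyzed under bounded staleness. Koloskova et al. [7] and Mishchenko et al. [8] remove the maximum delay for full models, using either bounded gradients or delay-adaptive steps. We borrow their observation that only one job per client is in flight. Ringleader ASGD [9] attains optimal time complexity by buffering updates so that delays stay bounded. We treat constant steps, masks and arbitrary convex weights.

**Biased Aggregation.** Cho et al. [10] bound the residual error caused by loss-dependent client selection. Ajalloeian and Stich [11] bound the floor of SGD by the squared bias. Demidovich et al. [12] instead assume a lower bound on the inner product between the update and the gradient. We prove the sharp such inequality for score weights, and it can beat every squared-bias bound by a factor of order $N$.

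The closest result in spirit is the tight floor for gradient clipping in [13], whose lower bounds also use rare large noise. Our correction is an instance of error feedback [14], [15]. Proposition 1 adapts to segments the indistinguishability arguments of [16], [17].

## III. Problem Formulation

There are $N$ clients, and the objective is $F=\frac1N\sum_nF_n$ with $\Delta=F(w_1)-\inf F<\infty$. The model $w=(w^1,\dots,w^K)$ consists of $K$ segments $w^i\in\mathbb R^{d_i}$. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $C_q$ | clients that report in round $q$ |
| $N_q^i$ | clients in $C_q$ whose mask contains segment $i$ |
| $N^*$ | a positive integer lower bound on the sizes of all $N_q^i$ |
| $\tau_{q,n}$ | rounds missed by client $n$ since its last report |
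| $\alpha=\eta E$ | effective step size |
| $R$ | distortion of the score norm |

## IV. Framework Design

### A. Masked Local Training

All clients start from $w_1$, and a client that reports in round $q$ receives $w_{q+1}$. A client $n\in C_q$ therefore started its job from $z_{q,n}=w_{q-\tau_{q,n}}$. With its segment-wise mask $M_{q,n}$ and $y_0=z_{q,n}$, it computes
$$y_{e+1}=y_e-\eta M_{q,n}\odot\nabla F_n(y_e;\xi_e),\qquad g_{q,n}=\frac1E\sum_{e=0}^{E-1}\nabla F_n(y_e;\xi_e).$$
It reports the segments of $g_{q,n}$ that lie in its mask. This is the recursion used in the proof of [1], where untrained segments are frozen. The further error of zeroing them in the forward pass lies outside both analyses.

### B. Semi-Asynchronous Score-Weighted Aggregation

For each segment the server picks convex weights $p^i_{q,n}$, which may depend on the current reports, and sets
$$u_q^i=\sum_{n\in N_q^i}p^i_{q,n}\,g^i_{q,n},\qquad w_{q+1}=w_q-\alpha u_q.\tag{2}$$
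*Score weights* are given by
$$p^i_{q,n}\propto\frac{\phi_i(g^i_{q,n})}{\|w_q^i-z^i_{q,n}\|_1+d_i},\tag{3}$$
where $\phi_i$ is a norm with $\|x\|\le\phi_i(x)\le R\|x\|$. If all scores vanish, the weights are uniform. Co-S²P is the case $\phi_i=\|\cdot\|_1$, with $R=\max_i\sqrt{d_i}$.

### C. One-Round Carry

Let $\bar g_q^i$ be the plain mean of the reports on segment $i$. The corrected server stores one vector, with $r_1=0$, and uses
$$w_{q+1}=w_q-\alpha(u_q+r_q),\qquad r_{q+1}=\bar g_q-u_q.\tag{4}$$
The weights still determine the immediate step, but their effect no longer accumulates. The clients and the communication are unchanged.

## V. Convergence Analysis

**Definition 1** (Coverage factors and floors). Put
$$k=\min\{K,N\},\quad\kappa=\min\Big\{K,\frac N{N^*}\Big\},\quad\theta=1-\frac{N^*}N,\quad\beta=\min\Big\{K\theta^2,\frac\theta{1-\theta}\Big\},$$
$$\Psi=k\delta^2+\frac{N\sigma^2}E,\qquad\Phi=\min\{k,R\kappa\}\,\delta^2+\min\{N,R\kappa\}\frac{\sigma^2}E+\delta\sqrt{\beta\Psi}.$$
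Then $\beta\le\kappa\le k$ and $\Psi/N\le\Phi\le2\Psi$.

**Assumption 1** (Smoothness). Every $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). The stochastic gradients are unbiased, with $\mathbb E\|\nabla F_n(w;\xi)-\nabla F_n(w)\|^2\le\sigma^2$. Let $\mathcal F_q$ be generated by the rounds before $q$ together with $C_q$ and its masks. Given $\mathcal F_q$, the samples of the jobs reported in round $q$ are fresh and independent.

**Assumption 3** (Bounded heterogeneity). $\|\nabla F_n(w)-\nabla F(w)\|\le\delta$ for all $n$ and $w$.

**Remark 1.** These are the first three assumptions of [1], with the sampling model made explicit. The fourth, bounded gradients, is dropped. Masks and arrivals may adapt to the past, and the delays are unrestricted.

Write $\mathcal G^2=\frac1Q\sum_{q=1}^Q\mathbb E\|\nabla F(w_q)\|^2$.

**Theorem 1.** *Let Assumptions 1–3 hold and let the server use (2).*

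*(a) For arbitrary convex weights and $\alpha\le c/(LN)$,*
$$\mathcal G^2\le C\Big(\frac\Delta{\eta EQ}+\Psi\Big).$$

*(b) For the score weights (3) and $\alpha\le c/\big((L+\sqrt\Psi)N^3\big)$,*
$$\mathcal G^2\le C\Big(\frac\Delta{\eta EQ}+\Phi\Big).$$

**Theorem 2.** *Let $K\ge2$ and $N\ge3$, and let $N^*,E,L,\sigma,\delta$ be arbitrary. Let all segments use the same norm $\phi$, with minimum $1$ and maximum $R$ on the unit sphere. There is an instance that satisfies Assumptions 1–3 and has $F\ge0$, bounded stochastic gradients, fixed masks and no delays, on which (2)–(3) gives*
$$\mathbb E\|\nabla F(w_q)\|^2\ge c\,\Phi\qquad\text{for all }q\ge1\text{ and all }0<\eta\le1/(LE).$$

**Theorem 3.** *Let Assumptions 1–3 hold and let the server use (4) with arbitrary convex weights. For $\alpha\le c/(LN)$,*
$$\mathcal G^2\le C\Big(\frac\Delta{\eta EQ}+\frac{\eta L\kappa\sigma^2}{N^*}+\eta^2E^2L^2N^2\Psi+\beta\delta^2\Big).$$

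**Remark 2** (Impact of the score norm). If $R\kappa\ge N$, then $\Phi\asymp\Psi$ and the floor in part (a) is already tight. This covers Co-S²P whenever its segments have at least $N^2$ entries, which is 256 for the 16 clients in [1]. For smaller distortion the true floor is $\Phi$. Its last term is the geometric mean of the unavoidable floor $\beta\delta^2$ and the floor $\Psi$ of arbitrary weights.

**Table II. Order of the worst-case floor for small steps, when $K\ge N\ge3$**

| Rule | $N^*=N$ | $N^*\le N/2$ |
|---|---|---|
| $\ell_1$ scores, $d_i\ge N^2$ | $N(\delta^2+\sigma^2/E)$ | $N(\delta^2+\sigma^2/E)$ |
| Euclidean scores | $\delta^2+\sigma^2/E$ | $\frac{N\delta}{\sqrt{N^*}}\big(\delta+\frac{\sigma}{\sqrt E}\big)+\frac{N\sigma^2}{N^*E}$ |
| Any weights with the carry | $0$ | $N\delta^2/N^*$ |

**Remark 3** (Impact of the delay). No delay parameter appears in the bounds, and asynchrony only limits the step size. The limit in part (a) has the right order when $N^*\le N/2$. To see this, take $E=1$, no noise and $F_n=\frac L2w^2$. Let $N^*-1$ clients report in every round and the others in turn, and put all weight on the latter. Then $w_{q+1}=w_q-\alpha Lw_{q-\tau}$ with $\tau=N-N^*$. This recursion is unstable for $\alpha L>2\sin\frac\pi{4\tau+2}$ [18].

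*Proof of Theorems 1 and 3.* Put $\mu_q=\nabla F(w_q)$. Dropping $q$, write $g_n=\mu+\varepsilon_n$ and $\varepsilon_n=h_n+\zeta_n+a_n$, where
$$\begin{aligned}h_n&=\nabla F_n(z_n)-\nabla F(z_n),\\ \zeta_n&=\tfrac1E\textstyle\sum_e\big(\nabla F_n(y_e;\xi_e)-\nabla F_n(y_e)\big),\\ a_n&=\nabla F(z_n)-\mu+\tfrac1E\textstyle\sum_e\big(\nabla F_n(y_e)-\nabla F_n(z_n)\big).\end{aligned}$$
Let $\mathbb E_q$ denote expectation given $\mathcal F_q$. The $h_n$ are $\mathcal F_q$-measurable. The $\zeta_n$ are conditionally independent and centered, with $\mathbb E_q\|\zeta_n\|^2\le\sigma^2/E$.

For a family $X=(X_n)$ and $m_i=|N_q^i|$, define its mean, spread and peak on segment $i$ by
$$\mathsf B_i(X)=\Big\|\frac1{m_i}\sum_{n\in N_q^i}X_n^i\Big\|,\quad\mathsf S_i(X)^2=\frac1{m_i}\sum_{n\in N_q^i}\|X_n^i\|^2,\quad\mathsf P_i(X)=\max_{n\in N_q^i}\|X_n^i\|.$$
These seminorms satisfy $\mathsf B_i\le\mathsf S_i\le\mathsf P_i\le\sqrt{m_i}\,\mathsf S_i$. Put $\mathsf B^2=\sum_i\mathsf B_i^2$, and define $\mathsf S$ and $\mathsf P$ likewise.

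For a sequence $(X_q)$ let $[X]^2=\frac1Q\sum_q\mathbb E\|X_q\|^2$. Thus $\mathcal G=[\mu]$, and we set $\mathcal A=[\mathsf P(a)]$. All second moments are finite, by induction on the steps.

**Lemma 1** (Heterogeneity and noise). *In every round,*
$$\mathsf P(h)^2\le k\delta^2,\qquad\mathsf S(h)^2\le\kappa\delta^2,\qquad\mathsf B(h)\le6\sqrt\beta\,\delta,$$
$$\sum_im_i\mathbb E_q\mathsf S_i(\zeta)^2\le\frac{N\sigma^2}E,\qquad\mathbb E_q\mathsf S(\zeta)^2\le\frac{\kappa\sigma^2}E,\qquad\mathbb E_q\mathsf B_i(\zeta)^2=\frac{\mathbb E_q\mathsf S_i(\zeta)^2}{m_i}.$$

*Proof.* Each segment contributes at most $\delta^2$ to $\mathsf P(h)^2$ and to $\mathsf S(h)^2$. Moreover $\sum_i\sum_n\|h_n^i\|^2\le N\delta^2$ and $m_i\ge N^*$. This gives the first two bounds. The two noise bounds follow in the same way, and the identity follows from independence.

It remains to bound $\mathsf B(h)$. If $\theta\ge1/2$, then $\beta\ge\kappa/4$, and $\mathsf B\le\mathsf S$ suffices.

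If $\theta<1/2$, then $m_i\ge N/2$. The vectors $\hat h_n=\nabla F_n(w_q)-\mu$ sum to zero over all $N$ clients, and at most $\theta N$ clients lie outside $N_q^i$. By Cauchy–Schwarz,
$$\mathsf B(\hat h)^2\le\frac{4\theta}N\sum_i\sum_{n\notin N_q^i}\|\hat h_n^i\|^2\le4\min\{K\theta^2,\theta\}\,\delta^2\le4\beta\delta^2.$$
Only clients that missed round $q-1$ can have $h_n\ne\hat h_n$, and there are at most $\theta N$ of them. Hence $\mathsf B(h-\hat h)\le\theta N\cdot2\delta/(N/2)\le4\sqrt\beta\,\delta$. ∎

Write $w_{q+1}=w_q-\alpha v_q$ under either server rule. Convexity of the weights gives $\|u_q-\mu_q\|\le\mathsf P(\varepsilon_q)$ and $\|r_{q+1}\|\le2\mathsf P(\varepsilon_q)$. With Lemma 1,
$$[\mathsf P(\varepsilon)]\le\sqrt{2\Psi}+\mathcal A,\qquad[v]\le\mathcal G+3\sqrt{2\Psi}+3\mathcal A.\tag{5}$$

**Lemma 2** (Staleness). *Let $D\ge N$ be an integer with $\alpha LD\le c$. Under either server rule,*
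$$\mathcal A^2\lesssim\frac ND\,\mathcal G^2+(\alpha LD)^2(\mathcal G^2+\Psi),\qquad[v]^2\lesssim\mathcal G^2+\Psi.$$

*Proof.* Let $T_q^2=\sum_i\max_{n\in C_q}\|\mu^i_{q-\tau_{q,n}}-\mu^i_q\|^2$. Call a report *old* if $\tau_{q,n}\ge D$.

For the reports that are not old, the maximum on segment $i$ is at most $\sum_{j=1}^D\|\mu^i_{q-j+1}-\mu^i_{q-j}\|$, where terms with $q-j<1$ are omitted. By Minkowski's inequality over the segments, they contribute at most $\big(\alpha L\sum_{j=1}^D\|v_{q-j}\|\big)^2$ to $T_q^2$.

An old report contributes at most $2\|\mu_{q-\tau_{q,n}}\|^2+2\|\mu_q\|^2$. Let $I=[q-\tau_{q,n},q]$ be its lifetime, let $t$ be an endpoint of $I$, and let $I'$ consist of the $D$ rounds of $I$ nearest to $t$. For every $s\in I'$ we have $\|\mu_t\|\le\|\mu_s\|+\alpha L\sum_{j\in I'}\|v_j\|$. Squaring and averaging over $s$ gives
$$\|\mu_t\|^2\le\frac2D\sum_{s\in I}\|\mu_s\|^2+2\alpha^2L^2D\sum_{s\in I}\|v_s\|^2.$$
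The lifetimes of one client's jobs are disjoint, so each round lies in at most $N$ lifetimes. Summing over the rounds and using $N\le D$,
$$[T]^2\le\frac{8N}D\,\mathcal G^2+9(\alpha LD)^2[v]^2.\tag{6}$$

Next consider the local drift $\varrho=\max_e(\mathbb E_q\|y_e-z_n\|^2)^{1/2}$ of one job. The local recursion gives
$$\varrho\le\alpha\|\nabla F_n(z_n)\|+\alpha L\varrho+\alpha\sigma/\sqrt E.$$
Hence $\varrho\le2\alpha(\|\mu_q\|+T_q+\delta+\sigma/\sqrt E)$. A squared peak is at most the sum of the squared norms over the reports, of which there are at most $N$. Therefore
$$\mathcal A\le[T]+2\alpha L\sqrt N\big(\mathcal G+[T]+2\sqrt\Psi\big).$$
Inserting (6) and (5) gives $\mathcal A^2\lesssim\frac ND\mathcal G^2+(\alpha LD)^2(\mathcal G^2+\Psi+\mathcal A^2)$. For small $c$ the last term is absorbed on the left. The bound on $[v]$ then follows from (5). ∎

The next lemma is the main step. Score weights can push the aggregate far from the gradient. They do so mostly when the mean report is small, and the inner product with the gradient then suffers little.

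**Lemma 3** (Alignment). *Let $\hat u_q$ be the aggregate formed with the undiscounted weights $\hat p^i_n\propto\phi_i(g^i_n)$. Then*
$$\mathbb E_q\langle\mu_q,\hat u_q\rangle\ge\tfrac34\|\mu_q\|^2-C\big(\Phi+N\,\mathbb E_q\mathsf P(a)^2\big).$$

*Proof.* Fix a segment and omit its index everywhere. Bars denote means over its $m$ reports. The mean score satisfies $\bar\phi\ge\phi(\bar g)\ge\|\bar g\|$, and also $\phi(\mu)\le\bar\phi+R\,\mathsf B(\varepsilon)$.

For a family $X$ put
$$Y(X)=\sum_n\hat p_nX_n,\qquad W(X)=\frac1m\sum_n\big(\phi(g_n)-\phi(\mu)\big)X_n.$$
Since $\bar\phi\,Y(X)=\phi(\mu)\bar X+W(X)$, we obtain
$$\|\bar g\|\,\|Y(X)\|\le\big(\|\bar g\|+R\,\mathsf B(\varepsilon)\big)\mathsf B(X)+\|W(X)\|.$$
This also holds if $\bar\phi=0$, because then $\bar g=0$. Now use $\mu=\bar g-\bar\varepsilon$, $\|Y(X)\|\le\mathsf P(X)$ and $\|\bar g\|\le\|\mu\|+\mathsf B(\varepsilon)$:
$$|\langle\mu,Y(X)\rangle|\le\|\mu\|\,\mathsf B(X)+\mathsf B(\varepsilon)\big(\mathsf P(X)+2R\,\mathsf B(X)\big)+\|W(X)\|.\tag{7}$$

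Put $s^2=\mathbb E_q\mathsf S(\zeta)^2$, $A^2=\mathbb E_q\mathsf P(a)^2$ and
$$H=\min\{\mathsf P(h),\sqrt R\,\mathsf S(h)\},\qquad Z=s\sqrt{\min\{m,R\}},\qquad V=\mathsf P(h)+s\sqrt m.$$
In conditional $L^2$, $\mathsf B(\varepsilon)$ has norm at most $\mathsf B(h)+s/\sqrt m+A$, and $\mathsf S(\varepsilon)$ has norm at most $\mathsf S(h)+s+A$. We have
$$\mathbb E_q\langle\mu,\hat u\rangle\ge\|\mu\|^2-\|\mu\|A-\underbrace{\mathbb E_q|\langle\mu,Y(h)\rangle|}_{U_1}-\underbrace{\mathbb E_q|\langle\mu,Y(\zeta)\rangle|}_{U_2}.$$

*Bounding $U_1$.* If $H=\mathsf P(h)$, then $U_1\le\|\mu\|H$. Otherwise $H=\sqrt R\,\mathsf S(h)<\mathsf P(h)$, which forces $R<m$. Apply (7) with $\|W(h)\|\le R\,\mathsf S(\varepsilon)\mathsf S(h)$ and $\mathsf P(h)\le\sqrt m\,H$:
$$\begin{aligned}U_1&\le\|\mu\|H+\big(\mathsf B(h)+s/\sqrt m+A\big)\mathsf P(h)+3R\,\mathsf S(h)\big(\mathsf S(h)+s+A\big)\\&\le\|\mu\|H+\mathsf B(h)V+3H^2+4HZ+4\sqrt NAH.\end{aligned}$$

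*Bounding $U_2$.* If $m\le R$, then $U_2\le\|\mu\|s\sqrt m=\|\mu\|Z$. Let $m>R$. By Lemma 1, $\mathsf P(\zeta)+2R\,\mathsf B(\zeta)$ has $L^2$ norm at most $3s\sqrt m$. Split the coefficients of $W(\zeta)$ as
$$\big(\phi(\mu+h_n)-\phi(\mu)\big)+\big(\phi(g_n)-\phi(\mu+h_n)\big).$$
The first part is $\mathcal F_q$-measurable and at most $R\,\mathsf P(h)$ in absolute value. By independence of the $\zeta_n$, it contributes at most $R\,\mathsf P(h)s/\sqrt m\le HZ$ to $\mathbb E_q\|W(\zeta)\|$. The second part is at most $R\|\zeta_n+a_n\|$ in absolute value, so it contributes at most $R(s+A)s\le Z^2+\sqrt NAZ$. Thus (7) gives
$$U_2\le\|\mu\|Z+3\mathsf B(h)V+4Z^2+HZ+4\sqrt NAZ.$$

By Young's inequality,
$$\mathbb E_q\langle\mu,\hat u\rangle\ge\tfrac34\|\mu\|^2-C\big(H^2+Z^2+\mathsf B(h)V+NA^2\big).$$
Now sum over the segments. Lemma 1 gives
$$\sum_iH_i^2\le\min\{k,R\kappa\}\delta^2,\qquad\sum_iZ_i^2\le\min\{N,R\kappa\}\frac{\sigma^2}E,\qquad\sum_iV_i^2\le2\Psi.$$
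By Cauchy–Schwarz, $\sum_i\mathsf B_i(h)V_i\le6\delta\sqrt{2\beta\Psi}$. ∎

*Completing Theorem 1(a).* For $\alpha L\le1$, smoothness gives
$$F(w_{q+1})\le F(w_q)-\tfrac\alpha2\|\mu_q\|^2+\tfrac\alpha2\|u_q-\mu_q\|^2.$$
Summing and using (5), $\mathcal G^2\le2\Delta/(\alpha Q)+4\Psi+2\mathcal A^2$. Apply Lemma 2 with $D=\Lambda N$. Choose the absolute integer $\Lambda$ large and then $c$ small, so that $\mathcal A^2\le\mathcal G^2/4+\Psi$. The claim follows.

*Completing Theorem 1(b).* Take $D=\Lambda N^2$, so that $\alpha(L+\sqrt\Psi)D\le c\Lambda/N$.

We first account for the staleness discount. Let $\rho_q=\min\{1,\max_{n\in C_q}\|w_q-z_{q,n}\|\}$, which is $\mathcal F_q$-measurable. The factors $d_i/(d_i+\|w_q^i-z_{q,n}^i\|_1)$ lie in $[1-\rho_q,1]$. Hence $p_n^i\ge(1-\rho_q)\hat p_n^i$, and so $\|u_q-\hat u_q\|\le2\rho_q\mathsf P(\varepsilon_q)$.

There are at most $NQ/D$ old reports. In a round without one, $\rho_q\le\alpha\sum_{j=1}^D\|v_{q-j}\|$. Since $\mathbb E_q\mathsf P(h+\zeta)^2\le2\Psi$,
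$$[u-\hat u]^2\lesssim\Psi[\rho]^2+\mathcal A^2\le\Psi\Big(\frac ND+\alpha^2D^2[v]^2\Big)+\mathcal A^2.$$

Smoothness gives $\frac1Q\sum_q\mathbb E\langle\mu_q,u_q\rangle\le\frac\Delta{\alpha Q}+\frac{\alpha L}2[v]^2$. By Lemma 3, the left side is at least
$$\tfrac12\mathcal G^2-C(\Phi+N\mathcal A^2)-[u-\hat u]^2.$$
Substituting Lemma 2 yields
$$\frac12\mathcal G^2\le\frac\Delta{\alpha Q}+C\Phi+C\Big(\frac1\Lambda+c+c^2\Lambda^2\Big)\Big(\mathcal G^2+\frac\Psi N\Big).$$
Choose $\Lambda$ large and then $c$ small, and use $\Psi/N\le\Phi$.

*Completing Theorem 3.* The point $\tilde w_q=w_q-\alpha r_q$ is $\mathcal F_q$-measurable. It satisfies $\tilde w_1=w_1$ and $\tilde w_{q+1}=\tilde w_q-\alpha\bar g_q$. Write $\nabla F(\tilde w_q)=\mu_q+f_q$ and $\bar g_q=\mu_q+b_q+\bar\zeta_q$, where $b_q=\bar h_q+\bar a_q$ and bars denote segment-wise means. By Lemma 1 and (5),
$$[f]\le2\alpha L(\sqrt{2\Psi}+\mathcal A),\qquad[b]\le6\sqrt\beta\,\delta+\mathcal A,\qquad[\bar\zeta]^2\le\frac{\kappa\sigma^2}{N^*E}.$$
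We have $\mathbb E_q\bar\zeta_q=0$ and $\langle\mu+f,\mu+b\rangle\ge\frac12\|\mu\|^2-\frac32(\|f\|^2+\|b\|^2)$. Smoothness along $\tilde w_q$ therefore gives
$$\frac12\mathcal G^2\le\frac\Delta{\alpha Q}+\frac32\big([f]^2+[b]^2\big)+\frac{3\alpha L}2\big(\mathcal G^2+[b]^2+[\bar\zeta]^2\big).$$
Apply Lemma 2 with $D=\Lambda N$, with $\Lambda$ large and then $c$ small. The terms in $\mathcal G^2$ are absorbed on the left. What remains of $\mathcal A^2$ is at most $C(\alpha LN)^2\Psi$, which gives the stated bound. ∎

Tuning the step size gives explicit rates.

**Corollary 1.** *Let Assumptions 1–3 hold. With $\alpha=c/(LN)$, the unmodified rule satisfies $\mathcal G^2\lesssim NL\Delta/Q+\Psi$. With the carry and*
$$\alpha=\min\Big\{\frac c{LN},\ \Big(\frac{\Delta N^*E}{\kappa L\sigma^2Q}\Big)^{1/2},\ \Big(\frac\Delta{L^2N^2\Psi Q}\Big)^{1/3}\Big\},$$
*we have*
$$\mathcal G^2\lesssim\sqrt{\frac{\kappa L\Delta\sigma^2}{N^*EQ}}+\Big(\frac{NL\Delta\sqrt\Psi}Q\Big)^{2/3}+\frac{NL\Delta}Q+\beta\delta^2.$$

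**Remark 4** (Impact of the coverage). Treat $N$, $K$ and $E$ as constants, as [1] does. For large $Q$ and $\eta\asymp\sqrt{N^*/(EQ)}$, Theorem 3 gives $O(1/\sqrt{N^*EQ}+1/Q+\beta\delta^2)$. The last term vanishes if $N^*=N$ or $\delta=0$. Proposition 1 below shows that it is otherwise unavoidable for $K\ge2$.

For $\epsilon\le c\sqrt{L\Delta}$, any algorithm needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla F\|\le\epsilon$ [19]. A schedule may supply only $N^*EQ$ of them. So the first term of the bound with the carry is optimal, except possibly for the factor $\sqrt\kappa$.

## VI. Tightness Analysis

This section proves Theorem 2 and shows that the floor in Theorem 3 is optimal.

### A. From Ascent to a Floor

A *configuration* lives on the first $K-1$ segments. It consists of:

- fixed sets $N^i$, each of size at least $N^*$;
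- a vector $\mu$, and vectors $h_n$ with $\sum_nh_n=0$ and $\|h_n\|\le\delta$;
- for each client, a bounded centered noise law with variance at most $\sigma^2$.

Client $n$ reports $\mu+h_n$ plus the mean of $E$ independent noise draws. Let $u$ be the aggregate under (3) with no delays. The *ascent* of the configuration is $\Gamma=-\mathbb E\langle\mu,u\rangle$.

**Lemma 4.** *If $\Gamma>0$, there is an instance of the kind described in Theorem 2 with $\mathbb E\|\nabla F(w_q)\|^2\ge\Gamma/4$ for all $q$ and all $\alpha\le1/L$.*

*Proof.* Let every client train segment $K$, with no noise or heterogeneity there. Extend $\mu$ to that segment by a vector of squared norm $\Gamma/2$. Now $X=-\langle\mu,u\rangle$ is bounded and has mean $\Gamma/2>0$.

Let $X_q$ be the copy of $X$ formed from the noise of round $q$. By the strong law of large numbers, there is $A_0\ge0$ such that, with probability at least $1/2$, all partial sums of the $X_q$ are at least $-A_0$. Let $G_0$ bound $\|\mu\|+\|h_n\|+\|\xi\|$ over all clients and noise values $\xi$.

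Choose $\psi\ge0$ whose derivative takes values in $[0,1]$, is $L/\|\mu\|^2$-Lipschitz, and equals $1$ on $[-(A_0+\|\mu\|G_0)/L,\infty)$. Set $w_1=0$ and
$$F_n(w;\xi)=\psi(\langle\mu,w\rangle)+\langle h_n+\xi,w\rangle.$$
Assumptions 1–3 hold, $F\ge0$, and the stochastic gradients are bounded by $G_0$.

On the event above, induction on $q$ gives $\langle\mu,w_q\rangle=\alpha\sum_{s<q}X_s\ge-A_0/L$. Indeed, local iterates stay within $G_0/L$ of $w_q$, so all gradients are evaluated where $\psi'=1$. Hence $\|\nabla F(w_q)\|^2=\|\mu\|^2\ge\Gamma/2$ on this event. ∎

### B. Outliers in One Segment

Fix a unit vector $x$ with $\phi(x)=1$. There is a vector $\hat x$ with
$$\langle\hat x,x\rangle=1,\qquad\|\hat x\|^2\le2,\qquad\phi(\hat x)\ge R.$$
If $R=1$, take $\hat x=x$. Otherwise a maximizer of $\phi$ on the unit sphere lies in a square with vertices $\pm x\pm x^\perp$, for some unit vector $x^\perp\perp x$. By convexity and symmetry of $\phi$, one of $x\pm x^\perp$ will do.

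**Lemma 5.** *Let $\lambda>0$ and $0<p\le10^{-4}$. Among $m$ clients, let $o$ "members" report $bx+(p-J_n)\lambda\hat x$, where the $J_n$ are nonnegative random integers, and let the others report $bx$. Suppose that, with probability at least $0.6$, at least $po$ members have $J_n\ge1$. Put $t=\min\{1,Rpo/m\}$. Then*
$$\mathbb E\langle x,u\rangle\le\begin{cases}-\lambda/20&\text{if }b=0,\\-\lambda\sqrt t/40&\text{if }b=\lambda\sqrt t/100.\end{cases}$$

*Proof.* Put $W=po\lambda\phi(\hat x)$ and $\omega=W/(mb+W)$. Call a member an *outlier* if $J_n\ge1$. An outlier has score at least $(1-p)\lambda\phi(\hat x)-b\ge\lambda\phi(\hat x)/2\ge b$. Any other member has score in $[b,\,b+p\lambda\phi(\hat x)]$, and a non-member has score $b$.

The members that are not outliers therefore have total weight at most $(ob+W)/(mb+W)\le o/m+\omega$. On the stated event, the outliers have total weight at least $(W/2)/(mb+3W/2)\ge\omega/3$. Since $p-J_n\le-1/2$ for an outlier,
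$$\mathbb E\langle x,u\rangle\le b+\lambda p(o/m+\omega)-\lambda\omega/10.$$
For both values of $b$ we have $\omega\ge t\lambda/(b+t\lambda)\ge\sqrt t/2$. Hence $b\le\lambda\omega/50$ and $po/m\le\sqrt{pt}\le\omega/50$. The right side is thus at most $-\lambda\omega/20$. Finally, $\omega=1$ when $b=0$. ∎

### C. Masks and Hidden Signals

Choose $l\le\min\{K-1,N\}$ *active* segments and a size $m\in[N^*,N]$. The other segments of the configuration are zero and are trained by everyone. Identify the clients with residues modulo $N$, and for $i\le l$ let
$$N^i=\lfloor iN/l\rfloor+\{1,\dots,m\}.$$
An arc of $j$ residues contains at most $jl/N+1$ of the points $\lfloor iN/l\rfloor$. So, with $\vartheta=1-m/N$, each client trains at most $l(1-\vartheta)+1$ active segments and misses at most $l\vartheta+1$.

For $\vartheta>0$, the *hidden signal* gives gradient $0$ on each active segment $i$ to the clients in $N^i$, and gradient $(\nu/\vartheta)x$ to the others. The global gradient on that segment is $\nu x$. Each client's squared deviation from the global gradient is at most
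$$\nu^2\Big(l(1-\vartheta)+1+(l\vartheta+1)\frac{(1-\vartheta)^2}{\vartheta^2}\Big)\le\nu^2\Big(\frac{l(1-\vartheta)}\vartheta+\frac1{\vartheta^2}\Big)\le\frac{2l\nu^2}{\beta'},$$
where $\beta'=\min\{l\vartheta^2,\vartheta/(1-\vartheta)\}$. We take $\nu^2=\beta'\delta^2/(8l)$, so that every deviation has norm at most $\delta/2$.

If $l\asymp k$ and $m=N^*<N$, then $\beta'\gtrsim\beta$. Indeed $N\theta(1-\theta)\ge1/2$, which gives $\beta\le2k\theta^2$. If $l\asymp k$ and $m\le N/(2l)$, then $\beta'\ge l/4\gtrsim\beta$ as well.

### D. Proof of Theorem 2

By Lemma 4 it suffices to find a configuration with ascent $\gtrsim\Phi$. Terms of $\Phi$ that vanish need no configuration.

**Many clients.** Let $N\ge2\cdot10^4$, and put
$$l=\min\Big\{K-1,\Big\lfloor\frac N{2\cdot10^4}\Big\rfloor\Big\},\qquad o=\Big\lfloor\frac N{2l}\Big\rfloor\ge10^4,\qquad m=\max\{N^*,o\}.$$
Then $l\asymp k$, $lo\asymp N$ and $lo/m\asymp\kappa$. If $N^*<N$, then also $\beta'\gtrsim\beta$. The members for segment $i$ are the first $o$ clients of $N^i$. These groups are disjoint, so each client is a member at most once.

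We create outliers in one of two ways.

- *Fixed outliers.* Take $p=\lfloor10^{-4}o\rfloor/o\asymp1$ and $\lambda=\delta/3$. Let exactly $po$ members have $J_n=1$ and the rest $J_n=0$. The perturbations $(p-J_n)\lambda\hat x$ sum to zero and have norm at most $\delta/2$.
- *Random outliers.* Take $p=1/o$ and $\lambda^2=o\sigma^2/(2E)$. In each local step, a member's noise is $(p-E\chi)\lambda\hat x$ with $\chi\sim\mathrm{Bernoulli}(p/E)$. This noise is centered and has variance at most $\sigma^2$. Its mean over $E$ steps has the form required in Lemma 5, with $J_n\sim\mathrm{Bin}(E,p/E)$. At least $po=1$ outlier occurs with probability at least $1-1/e>0.6$.

We also use one of two signals.

- *Visible signal.* Add $bx$ with $b=\lambda\sqrt t/100$ to every client's gradient on each active segment. By Lemma 5, $\Gamma\gtrsim l\lambda^2t$.
- *Hidden signal.* Add the gradients of Section VI-C. The reporting clients then have $b=0$, while the global gradient is $\nu x$. By Lemma 5, $\Gamma\ge l\nu\lambda/20\gtrsim\lambda\delta\sqrt{l\beta}$.

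All four combinations have $\|h_n\|\le\delta$. Up to constants, their ascents are at least the following.

| | Fixed outliers | Random outliers |
|---|---|---|
| Visible signal | $\min\{k,R\kappa\}\,\delta^2$ | $\min\{N,R\kappa\}\,\sigma^2/E$ |
| Hidden signal | $\delta\sqrt{\beta k\delta^2}$ | $\delta\sqrt{\beta N\sigma^2/E}$ |

The four entries sum to at least $\Phi$, so one of them is at least $\Phi/4$.

**Few clients.** Let $3\le N<2\cdot10^4$, so that $\Phi\lesssim\delta^2+\sigma^2/E$. Use one active segment, trained by everyone. All reports are multiples of $x$, and we identify them with scalars.

For the heterogeneity term, let $N-1$ clients report $b=\delta/N$ and one client report $-(N-1)^{3/4}b$. The plain mean is positive and the score-weighted mean is negative. The ascent is therefore $c_N\delta^2$ for some $c_N>0$.

For the noise term, let every client report $\lambda(2p-J_n)$, where $J_n\sim\mathrm{Bin}(E,p/E)$ is generated as above and $\lambda^2=\sigma^2/(pE)$. The gradient is $p\lambda$, and
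$$\mathbb Eu\le\lambda\Big(2p-(1-e^{-Np})\frac{1-2p}{1-2p+2Np}\Big).$$
The bracket divided by $p$ tends to $2-N<0$ as $p\to0$. A small $p$ depending only on $N$ thus gives ascent at least $c'_N\sigma^2/E$ with $c_N'>0$.

Only finitely many values of $N$ occur in this case, so the constants are absolute. ∎

**Remark 5** (Bias does not determine the floor). For many clients, take the outliers above with no signal. Then $\mu=0$, while Lemma 5 gives $\|\mathbb Eu\|^2\ge l\lambda^2/400$. For one of the two outlier types this is $\gtrsim\Psi$, whatever the score norm. An analysis through the squared bias, as in [11], therefore cannot give a floor below order $\Psi$. By Table II, $\Phi$ can be as small as $\Psi/N$.

### E. The Unavoidable Floor

**Proposition 1.** *Let $K\ge2$ and $N^*<N$. There are fixed masks and two noiseless instances satisfying Assumptions 1–3 with the following property. The output $\hat w$ of any randomized method that sees only masked gradients has $\mathbb E\|\nabla F(\hat w)\|^2\ge c\beta\delta^2$ on one of the two instances.*

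*Proof.* Use Section VI-C with $l=\min\{K-1,N\}$ and $m=N^*$, and set
$$F_n^\pm(w)=\frac L2\|w\|^2\pm\frac\nu\vartheta\sum_{i\le l:\,n\notin N^i}\langle x,w^i\rangle.$$
The masked gradients do not depend on the sign, so neither does the law of $\hat w$. For every $w$,
$$\|\nabla F^+(w)\|^2+\|\nabla F^-(w)\|^2\ge2l\nu^2=\beta'\delta^2/4\gtrsim\beta\delta^2.\qquad∎$$

## VII. Conclusion

We determined the worst-case error floor of score-weighted semi-asynchronous submodel training up to an absolute constant, for every score norm. The floor is approached at rate $O(1/Q)$ without bounded gradients or bounded delays. A one-round carry reduces it to the best level possible and recovers the rate claimed for Co-S²P.

These are worst-case results, and they do not bear on the empirical findings of [1]. We have not shown that the step-size range in Theorem 1(b), or the lower-order terms in Corollary 1, are optimal.
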